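# The Error Floor of a Stochastic Quasi-Newton Method Under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic quasi-Newton (SQN) method of Byrd, Hansen, Nocedal and Singer was analyzed for independent mini-batches, but it was tested with the data reshuffled once per epoch. We ask whether it converges to the minimizer in the form in which it was tested, and show that in general it does not. On quadratics with condition number slightly above one and generic gradient noise, it fails almost surely from every starting point. For $N$ data points, gradient variance $\sigma^2$ and strong convexity constant $\lambda$, we bound the limiting error in the objective by a multiple of $\sigma^2/(\lambda N)$. We show that this order is attained for every memory size and every batch size, because a limited memory matrix can retain the influence of a data point long after the corresponding pair has been discarded. An inexpensive change in the step restores convergence, at the rate $O(1/(NK^2))$ for a large number $K$ of epochs.

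## 1 Introduction

Large training sets are usually processed in epochs. The data are put in random order, cut into mini-batches, used once, and shuffled again. For the stochastic gradient descent (SGD) method this practice, called random reshuffling, is beneficial. On smooth strongly convex problems, the error after many epochs is of order $1/(NK^2)$, compared with $1/(NK)$ for independent sampling [1, 8, 10].

Our aim is to find out what reshuffling does to the SQN method of Byrd, Hansen, Nocedal and Singer [4]. That method minimizes

$$F(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathbb R^n,\tag{1.1}$$

by the iteration

$$w^{k+1}=w^k-\alpha^kH^k\nabla F_{\mathcal S_k}(w^k).\tag{1.2}$$

Here $F_{\mathcal S}$ is the average of the $f_i$ over a batch $\mathcal S$, and $H^k$ is a limited memory BFGS matrix. The convergence theorem in [4] requires each batch gradient to be unbiased given the past. The experiments in [4, §4] use reshuffling, which does not have this property.

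There are two standard reasons why gradient noise averages out. With independent batches, the noise has mean zero given $H^k$. With reshuffling and a fixed matrix, the noise at a given point sums to zero over an epoch. Neither reason applies when the data are reshuffled and the matrix changes during the epoch. One might still expect little harm, since $H^k$ is built from a few recent displacements and from independently sampled Hessians.

We establish the following results.

- The limiting error is at most a multiple of $\sigma^2/(\lambda N)$, where the multiple depends only on the ratio of the eigenvalue bounds for $H^k$ (Theorem 3.2).
- Failure is typical even on easy problems. For almost all gradient noise and Hessians near the identity, the iterates stay away from the minimizer (Theorem 4.1).
- The order $\sigma^2/(\lambda N)$ is attained on a quadratic in two variables, while every $H^k$ has its eigenvalues in $[\frac12,2]$ (Theorem 4.2). This is the order of the noise term in the usual bounds for SGD after a *single* pass through the data.
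- Applying $H^k$ to the running sum of the epoch's gradients removes the floor (Theorem 3.3).

Section 2 states the method and its modification. Section 3 contains the upper bounds and Section 4 the two failure theorems. We discuss the literature in Section 5 and the scope of the results in Section 6.

*Notation.* The batch size is $b$, and $N=mb\ge2$. Epoch $e=0,1,\dots$ consists of iterations $em+1,\dots,(e+1)m$ and starts at $v_e=w^{em+1}$. Its batches are consecutive pieces of a uniformly random permutation, drawn independently for each epoch. We use

$$\alpha^k=\frac{\beta}{k+k_0},\qquad a_e=m\alpha^{em+1}=\frac{\beta}{e+e_0},\qquad e_0=\frac{k_0+1}{m},$$

with $\beta>0$ and $k_0\ge0$. The choice in [4] is $k_0=0$. The minimizer is $w^*$, and $F^*=F(w^*)$.

## 2 The stochastic quasi-Newton method and a variant

The iterations are grouped into blocks of length $L$, and one correction pair is formed per block. The following is the method of [4], with the counter $t$ shifted by one.

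**Algorithm 1 (SQN with reshuffling).** Given $w^1$, a memory size $M$ and a Hessian batch size $b_H$, set $H_0=H_1=I$. For $t=1,2,\dots$:

1. For $k=(t-1)L+1,\dots,tL$, perform (1.2) with $H^k=H_{t-1}$.
2. Let $\bar w_t$ be the average of $w^k$ over these $L$ values of $k$.
3. If $t\ge2$, draw a sample $\mathcal S_H$ of size $b_H$ independently of the permutations, and set
$$s_t=\bar w_t-\bar w_{t-1},\qquad y_t=\nabla^2F_{\mathcal S_H}(\bar w_t)s_t.$$
Obtain $H_t$ from $(s_t^Ty_t/y_t^Ty_t)I$ by applying the update
$$H\leftarrow V_j^THV_j+\frac{s_js_j^T}{y_j^Ts_j},\qquad V_j=I-\frac{y_js_j^T}{y_j^Ts_j},\tag{2.1}$$
for the last $M$ pairs (all pairs, if there are fewer), oldest first.

If $s_t=0$, we discard the pair and keep the previous matrix. Expanding the averages gives

$$s_t=\sum_{|i|<L}\Big(1-\frac{|i|}{L}\Big)\big(w^{(t-1)L+i+1}-w^{(t-1)L+i}\big).\tag{2.2}$$

Thus the $i$-th step of block $t$ has weight $1-i/L$ in $s_t$ and weight $i/L$ in $s_{t+1}$.

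To recover the cancellation of noise, we arrange that all gradients of an epoch are in the end multiplied by the same matrix.

**Algorithm 2 (running-sum SQN).** Proceed as in Algorithm 1, but in epoch $e$ replace (1.2) by

$$w^{k+1}=v_e-\frac{a_e}{m}H^k\sum_{j=em+1}^{k}\nabla F_{\mathcal S_j}(w^j).\tag{2.3}$$

While the matrix is unchanged, this is an SQN step with steplength $a_e/m$. When the matrix changes, the earlier steps of the epoch are revised.

### 2.1 Computational Cost

Algorithm 2 stores two additional vectors, $v_e$ and the running sum. It needs the same gradients, Hessian-vector products and two-loop recursions as Algorithm 1, plus $O(n)$ operations per iteration.

## 3 Convergence Analysis

We keep the curvature assumption of [4] and assume a bound on the gradient variance. Both conditions hold for regularized logistic regression and for the problems of Section 4.

**Assumptions 1.**

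*(1) Each $f_i$ is twice continuously differentiable, and $\lambda I\preceq\nabla^2f_i(w)\preceq\Lambda I$ for all $w$, where $\lambda>0$.*

*(2) For all $w$, $\frac1N\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma^2$.*

By [4, Lemma 3.1], condition (1) yields constants $0<\mu_1\le\mu_2$ such that

$$\mu_1I\preceq H^k\preceq\mu_2I\quad\text{for all }k.\tag{3.1}$$

The proof of that lemma does not depend on how the $s_t$ are generated, so it covers both algorithms.

We also use a standard fact about sampling without replacement [10, Lemma 1]. Suppose $\sum_i\xi_i=0$ and $\frac1N\sum_i\|\xi_i\|^2\le\sigma^2$. If $\mathcal T$ is a uniformly random set of $j$ indices, then

$$\mathbb E\Big\|\sum_{i\in\mathcal T}\xi_i\Big\|^2\le\frac{j(N-j)}{N-1}\sigma^2.\tag{3.2}$$

We first reduce an epoch to a single step.

**Lemma 3.1.** *Suppose Assumptions 1 and (3.1) hold. For large $e$, iteration (1.2) satisfies $\|w^k-v_e\|=O(a_e(1+\|\nabla F(v_e)\|))$ throughout epoch $e$, and*

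$$v_{e+1}=v_e-\frac{a_e}{m}\sum_{k=em+1}^{(e+1)m}H^k\nabla F_{\mathcal S_k}(v_e)+O\big(a_e^2(1+\|\nabla F(v_e)\|)\big).\tag{3.3}$$

*The implied constants are not random.*

**Proof.** We have
$$\|\nabla F_{\mathcal S_k}(w^k)\|\le\|\nabla F(v_e)\|+\sqrt N\sigma+\Lambda\|w^k-v_e\|.$$
Summing the steps gives the first claim once $a_e\mu_2\Lambda\le\frac12$. The second follows from the Lipschitz continuity of the gradients and from $\alpha^k=(a_e/m)(1+O(a_e))$. $\square$

The next result applies to a general Newton-like iteration, and hence to Algorithm 1.

**Theorem 3.2.** *Suppose Assumptions 1 hold. Let the symmetric matrices $H^k$ satisfy (3.1), and let each depend only on earlier batches and on randomness independent of the permutations. Then iteration (1.2) satisfies*

$$\limsup_{k\to\infty}\mathbb E[F(w^k)-F^*]\le\frac{\pi^2}{32}\Big(\frac{\mu_2}{\mu_1}-1\Big)^2\frac{\sigma^2}{\lambda(N-1)}.\tag{3.4}$$

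**Proof.** Condition on the history before epoch $e$. Write $G=\nabla F(v_e)$ and $\xi^k=\nabla F_{\mathcal S_k}(v_e)-G$. The $\xi^k$ sum to zero over the epoch, so
$$\sum_kH^k\xi^k=\sum_k\Big(H^k-\frac{\mu_1+\mu_2}{2}I\Big)\xi^k.$$
The matrices on the right have norm at most $(\mu_2-\mu_1)/2$.

After $j$ batches have been used, the conditional mean of the next $\xi^k$ is the average noise of the unused points. By (3.2), its expected norm is at most $\sigma\sqrt{j/((m-j)(N-1))}$. Since
$$\frac1m\sum_{j=0}^{m-1}\sqrt{\frac{j}{m-j}}\le\int_0^1\sqrt{\frac{x}{1-x}}\,dx=\frac\pi2,$$
the mean of $\frac1m\sum_kH^k\xi^k$ has norm at most
$$B=\frac\pi4(\mu_2-\mu_1)\frac{\sigma}{\sqrt{N-1}}.$$

By (3.3) and smoothness, the conditional mean of $F(v_{e+1})-F(v_e)$ is at most
$$-a_e\mu_1\|G\|^2+a_eB\|G\|+O\big(a_e^2(1+\|G\|^2)\big).$$
Now use $B\|G\|\le\mu_1\|G\|^2/2+B^2/(2\mu_1)$ and $2\lambda(F(v_e)-F^*)\le\|G\|^2\le2\Lambda(F(v_e)-F^*)$. For $\phi_e=\mathbb E[F(v_e)-F^*]$ we obtain
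$$\phi_{e+1}\le\big(1-a_e\mu_1\lambda+O(a_e^2)\big)\phi_e+\frac{a_eB^2}{2\mu_1}+O(a_e^2).$$
As $a_e\to0$ and $\sum a_e=\infty$, it follows that $\limsup\phi_e\le B^2/(2\lambda\mu_1^2)$. Lemma 3.1 extends this bound to all iterates. $\square$

If the batches are independent, or if the matrix is constant, the same proof works with $B=0$. Any floor is therefore due to the combination of reshuffling and updating.

We turn to Algorithm 2, for which no independence assumption on the matrices is needed.

**Theorem 3.3.** *Suppose Assumptions 1 hold, and let the $H^k$ in (2.3) be any symmetric matrices satisfying (3.1). If $\beta\ge6/(\mu_1\lambda)$ and $e_0\ge2\beta\Lambda\mu_2\sqrt{\mu_2/\mu_1}$, then for all $K\ge0$,*

$$\mathbb E[F(v_K)-F^*]\le\frac{\beta^3\mu_2^3\Lambda^2\sigma^2}{(N-1)(K+e_0)^2}+\Big(\frac{e_0}{K+e_0}\Big)^3\big(F(v_0)-F^*\big).\tag{3.5}$$

**Proof.** Fix an epoch and write $a=a_e$, $G=\nabla F(v_e)$ and $\varepsilon=a\mu_2\Lambda\le\frac12\sqrt{\mu_1/\mu_2}$. For $0\le j\le m$, let
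$$h_j=\frac1m\sum_{k=em+1}^{em+j}\nabla F_{\mathcal S_k}(w^k),\qquad D_j=\frac1m\sum_{k=em+1}^{em+j}\big(\nabla F_{\mathcal S_k}(v_e)-G\big).$$
Let $\bar h$ and $\bar D$ be the averages of $\|h_j\|$ and $\|D_j\|$ over $0\le j<m$.

By (2.3), $\|w^{em+j+1}-v_e\|\le a\mu_2\|h_j\|$, and hence
$$\|h_j-(j/m)G-D_j\|\le\varepsilon\bar h.$$
Averaging over $j$ gives $\bar h\le\|G\|+2\bar D$. Since $D_m=0$, we get $\|h_m-G\|\le\varepsilon(\|G\|+2\bar D)$.

Let $H$ be the last matrix used in the epoch, so that $v_{e+1}=v_e-aHh_m$. Because $\varepsilon\le1$,
$$\begin{aligned}
F(v_{e+1})-F(v_e)&\le-aG^THh_m+\frac a2h_m^THh_m\\
&=-\frac a2G^THG+\frac a2(h_m-G)^TH(h_m-G)\\
&\le-\frac{a\mu_1}{4}\|G\|^2+4a\mu_2\varepsilon^2\bar D^2.
\end{aligned}$$
By (3.2) and Jensen's inequality, $4\mathbb E\bar D^2\le\sigma^2/(N-1)$. Put $x=e+e_0\ge12$ and $Q=\beta^3\mu_2^3\Lambda^2\sigma^2/(N-1)$. Then $\phi_e=\mathbb E[F(v_e)-F^*]$ satisfies
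$$\phi_{e+1}\le(1-3/x)\phi_e+Q/x^3.$$
The bound (3.5) follows by induction, because $(x-2)/x^3\le(x+1)^{-2}$ and $1-3/x\le(x/(x+1))^3$. $\square$

## 4 Failure of Convergence

In this section we apply Algorithm 1 to problems of the form

$$f_i(w)=\tfrac12w^TAw+\xi_i^Tw,\qquad A\succ0.\tag{4.1}$$

Here $y_t=As_t$ for every Hessian sample. The curvature information is exact, so increasing $b_H$ cannot help. Symbols introduced in each subsection are local to it.

### 4.1 Well-Conditioned Problems

Let $\sum_i\xi_i=0$, so that $w^*=0$. Let $A=I+\epsilon D$, where $D$ is symmetric and is not a multiple of $I$.

**Theorem 4.1.** *Let $n\ge2$, $M\ge1$ and $L\ge2$, and let $m\ge4L$ be a multiple of $L$. For every $(\xi_1,\dots,\xi_N)$ outside a proper algebraic subset of the space $\{\sum_i\xi_i=0\}$, there are a vector $\Delta\ne0$ and constants $C,\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$, then for all $w^1$, $\beta>0$ and $k_0\ge0$, almost surely*

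$$\limsup_{k\to\infty}\|w^k-\epsilon\Delta\|\le C\epsilon^2\qquad\text{and}\qquad\liminf_{k\to\infty}\|w^k-w^*\|\ge\frac\epsilon2\|\Delta\|.$$

**Proof.** The constants in $O(\epsilon)$ and $O(\epsilon^2)$ below do not depend on $w^1$, $\beta$ or $k_0$.

*Step 1: expansion of the matrices.* Since $y_j=As_j$, the update (2.1) maps $H-A^{-1}$ to $V_j^T(H-A^{-1})V_j$. Moreover $V_j=P(s_j)+O(\epsilon)$, where $P(s)=I-ss^T/\|s\|^2$, and
$$\frac{s_t^Ty_t}{y_t^Ty_t}=1-\epsilon\frac{s_t^TDs_t}{s_t^Ts_t}+O(\epsilon^2).$$
Thus $H_t=I+O(\epsilon)$ for all $t$. When the stored displacements are $s_{t-M+1},\dots,s_t$, we have more precisely

$$H_t=A^{-1}+\epsilon\Psi(s_{t-M+1},\dots,s_t)+O(\epsilon^2),\tag{4.2}$$

where
$$\Psi=\Pi^T\Big(D-\frac{s_t^TDs_t}{s_t^Ts_t}I\Big)\Pi,\qquad\Pi=P(s_{t-M+1})\cdots P(s_t).$$
The function $\Psi$ is smooth in nonzero arguments and is unchanged when any of them is rescaled.

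*Step 2: location of the iterates.* Let $\xi^k$ be the average of the $\xi_i$ over $\mathcal S_k$. These vectors sum to zero over an epoch. For small $\epsilon$ and large $e$, Lemma 3.1 therefore gives
$$\|v_{e+1}\|\le(1-a_e/2)\|v_e\|+a_eO(\epsilon).$$
Hence $w^k=O(\epsilon)$ for all large $k$. By (2.2), for large $t$,
$$s_t=-\alpha^{tL}\big(z_t+O(\epsilon)\big),\qquad z_t=\sum_{|i|<L}\Big(1-\frac{|i|}L\Big)\xi^{(t-1)L+i}.$$

Write $z_t=\sum_i\omega_{t,i}\xi_i$. The random weight vector $\omega_t\in\mathbb R^N$ takes finitely many values. Each is nonnegative, has sum $L$, and has at most $(2L-1)b<N/2$ nonzero entries. Outside a proper algebraic set of data, all possible values of $z_t$ are therefore nonzero.

For such data and small $\epsilon$, eventually no pair is discarded, and we may replace each $s_j$ by $z_j$ in (4.2). Let $\Psi^k=\Psi(z_{t-M+1},\dots,z_t)$ for $k$ in block $t+1$. For large $e$, equation (3.3) becomes
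$$v_{e+1}=v_e-a_e\big(v_e+\epsilon Y_e+O(\epsilon^2)\big),\qquad Y_e=\frac1m\sum_{k=em+1}^{(e+1)m}\Psi^k\xi^k.$$

The vector $Y_e$ is a fixed bounded function of the last $M+2$ permutations. Put $\Delta=-\mathbb EY_e$. The series $\sum a_e(Y_e+\Delta)$ converges almost surely, since it splits into $M+2$ series of independent centered terms with summable variances. Let $R_e\to0$ be its tail starting at index $e$. Then $\tilde v_e=v_e-\epsilon\Delta-\epsilon R_e$ satisfies
$$\tilde v_{e+1}=(1-a_e)\tilde v_e+a_e\big(O(\epsilon^2)-\epsilon R_e\big).$$
This proves the first assertion. The second follows for small $\epsilon$ if $\Delta\ne0$.

*Step 3: the bias is generically nonzero.* The vector $\Delta$ is a rational function of the data, so it suffices to show that it is not identically zero. Choose orthonormal eigenvectors $u_1,u_2$ of $D$ with eigenvalues $d_1\ne d_2$. Take
$$\xi_i=x_iu_1+\eta p_iu_2,\qquad x,p\in\mathcal X=\Big\{x\in\mathbb R^N:\sum_ix_i=0\Big\},$$
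with $\omega^Tx\ne0$ for every possible weight vector $\omega$, and let $\eta\to0$.

The plane of $u_1,u_2$ is invariant under $D$ and under each $P(z_j)$. On this plane $P(z_j)=n_jn_j^T$, where
$$n_j=u_2-\eta\frac{\omega_j^Tp}{\omega_j^Tx}u_1+O(\eta^2).$$
So $\Psi^k=(d_2-d_1)n_tn_t^T+O(\eta^2)$ on the plane, for $k$ in block $t+1$.

Write $\omega^k=\omega_t$ for such $k$, and let $x^k$ be the batch average of $x$. The batch averages of $p$ sum to zero over an epoch, and therefore

$$u_2^T\Delta=\frac{(d_2-d_1)\eta}{m}\sum_\omega\frac{\omega^Tp}{\omega^Tx}\,\ell_\omega(x)+O(\eta^2),\qquad\ell_\omega(x)=\sum_{k=em+1}^{(e+1)m}\mathbb E\big[x^k\mathbf 1_{\{\omega^k=\omega\}}\big].\tag{4.3}$$

We show that the sum over $\omega$ has a pole. Distinct weight vectors define nonproportional linear forms on $\mathcal X$. Indeed, if $\omega'=c\omega+c'\mathbf 1$, a common zero entry gives $c'=0$, and equality of the sums gives $c=1$.

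Fix $\omega$ whose support $\mathcal T$ has exactly $(2L-1)b$ elements. Let $\mathcal T'\subset\mathcal T$ consist of the indices whose weight is not maximal. This set is nonempty because $L\ge2$. The mean of $x^k$ given $\omega^k=\omega$ depends on the position of $k$ in its epoch:

- In the first block it is zero, because the batches defining $\omega^k$ belong to the previous epoch.
- In the second block it is $-\frac12\sum_{\mathcal T'}x_i/(N-(L-1)b)$. Here the last $L-1$ of those batches belong to the current epoch, and each index of $\mathcal T'$ lies in one of them with probability $\frac12$.
- In later blocks it is $-\sum_{\mathcal T}x_i/(N-(2L-1)b)$.

Consequently
$$-\ell_\omega(x)=c_1\sum_{i\in\mathcal T}x_i+c_2\sum_{i\in\mathcal T'}x_i,\qquad c_1,c_2>0.$$
Both this form and $\omega^Tx$ have positive coefficients on $\mathcal T$ and zero coefficients elsewhere. The first gives more weight to $\mathcal T'$ than to the rest of $\mathcal T$, and the second gives less. They are thus not proportional on $\mathcal X$.

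Hence there is a point of $\mathcal X$ at which $\omega^Tx$ vanishes while $\ell_\omega$ and all the other denominators do not. If $\omega^Tp\ne0$, the sum in (4.3) is unbounded near that point. So $\Delta$ is not identically zero. $\square$

### 4.2 An Ill-Conditioned Problem

The bias in Theorem 4.1 is small. We now show that ill conditioning can raise the error to the order allowed by Theorem 3.2, however few pairs are stored.

**Theorem 4.2.** *There is an absolute constant $c_*>0$ with the following property. Let $M\ge1$, $L\ge2$ and $b\ge1$, and let $N$ be a sufficiently large multiple of $bL$. There are a problem (4.1), with $n=2$ and $\Lambda/\lambda\le N/(bL)$, and a nonempty open set of starting points such that, for each of these points and each $\beta>0$, the probability of the event*

$$\tfrac12I\preceq H^k\preceq2I\quad\text{and}\quad F(w^k)-F^*\ge c_*\frac{\sigma^2}{\lambda N}\qquad\text{for all }k\tag{4.4}$$

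*tends to one as $k_0\to\infty$.*

The problem has two outliers. Each tilts the current displacement, and thereby the matrix. The tilted matrix tilts the subsequent steps, which produce new pairs with almost the same tilt. The effect lasts for about $\Lambda/\lambda$ blocks, whatever the value of $M$. Under reshuffling, the next outlier to meet the tilted matrix is almost always the other one, and this asymmetry creates a trap.

*The construction.* Set $\eta=10^{-3}$. At the end we will fix positive absolute constants $R\le\eta/4$ and $\delta\le\eta/10$, and an absolute integer $\nu\ge3$. Define
$$T=\frac mL,\qquad q=\frac{L+1}{2L}\in\Big(\frac12,\frac34\Big],\qquad\lambda=\frac{(1+q)\nu}{T},\qquad A=\operatorname{diag}(1,\lambda).$$
There are $N-2$ *ordinary* points with $\xi_i=(1,0)$, and two *outliers* with

$$\xi_\pm=-\frac{N-2}{2}(1,\zeta_\pm),\qquad\zeta_\pm=\pm\eta+\frac\delta\nu.\tag{4.5}$$

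Let $r$ be a random variable equal to $1/(1+q)$ with probability $1/L$, and to $1$ otherwise. Put $x_0=-\eta\,\mathbb E\arctan(r\eta)$. The trap is the box
$$\mathcal B=\{w=(w_1,w_2):\ |\nu w_1-x_0|\le R,\ |w_2|\le R\}.$$
For $w\in\mathcal B$ we write $u=w_2/(1+w_1)$, so that $|u|\le\eta/2$.

Group the epochs into *rounds* of $\nu$ epochs each. Given $N$ and $\beta$, we take $k_0$ so large that the following two statements hold over any $\nu m$ consecutive iterations. The steplength varies by a factor of at most $1+1/N$. The iterates move by at most $1/N$, as long as the steps start in $\mathcal B$ and $\|H^k\|\le2$.

Unless stated otherwise, $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ with $M,L,b,\nu$ fixed. Note that $\lambda$ is of order $1/N$.

**Lemma 4.3.** *Let $N$ be large. As long as the iterates remain in $\mathcal B$, each $s_t$ is a nonzero multiple of $(1,\theta_t)$ with $|\theta_t|\le1/20$, and $\frac12I\preceq H_t\preceq2I$.*

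**Proof.** Put $\theta_j=0$ for $j\le1$, and $d_j=\theta_j-\theta_{j-1}$. We argue by induction, assuming the bound on the slopes $\theta_j$ up to index $t$.

*The matrix.* By symmetry and the secant equation, there is a scalar $c_t$ such that

$$H_t=\frac{ss^T}{s^TAs}+c_tpp^T,\qquad s=(1,\theta_t),\quad p=(-\lambda\theta_t,1).\tag{4.6}$$

To find $c_t$, first set $\lambda=0$ in the update formulas. The initial matrix is then $I$, which has the form (4.6) with slope $0$ and coefficient $1$. An update with slope $\theta$ has $y=(1,0)$. It sends the matrix with slope $\theta'$ and coefficient $c$ to the one with slope $\theta$ and coefficient $c+(\theta-\theta')^2$. The formulas are smooth in $\lambda$, so

$$c_t=1+\theta_{t-M+1}^2+\sum_{j=t-M+2}^td_j^2+O(\lambda).\tag{4.7}$$

*The steps.* An ordinary point has gradient $(1+w_1,\lambda w_2)$, and (4.6) gives

$$H_t\nabla f_i(w)=\big(1+w_1+O(\lambda)\big)\big(1,\ \theta_t-\lambda c_t(\theta_t-u)+O(\lambda^2)\big).\tag{4.8}$$

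For an outlier with parameter $\zeta$,

$$H_t\nabla f_i(w)=-\frac N2(1+\theta_t\zeta)\Big(1,\ \theta_t+\frac{c_t\zeta}{1+\theta_t\zeta}\Big)+O(1).\tag{4.9}$$

By (2.2), $-s_{t+1}$ is a positive combination of such vectors, formed with $H_{t-1}$ and $H_t$. Those formed with $H_{t-1}$ carry the share $q$ of the weights in (2.2).

Call a pair *affected* if an outlier has positive weight in it. That weight is at least $1/L$, and the first components in (4.9) all have the same sign. Thus the slope of an affected pair is within $O(1/N)$ of a convex combination of outlier slopes. The slope of an unaffected pair is a convex combination of the slopes in (4.8), and satisfies

$$d_{t+1}=-\big(q+O(\lambda)\big)d_t-\lambda\big[(1-q)c_t(\theta_t-u)+qc_{t-1}(\theta_{t-1}-u)\big]+O(\lambda^2).\tag{4.10}$$

In both cases the first component of $s_{t+1}$ is nonzero.

*The eigenvalues.* For large $N$ the stored pairs involve at most two epochs, so at most eight of them are affected. The differences in (4.7) thus split into at most nine runs. In each run, $|d_j|$ starts at no more than $1/10$ and decays by the factor $q\le3/4$, up to $O(\lambda)$. Therefore
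$$1-O(\lambda)\le c_t\le1+\frac1{400}+\frac9{100}\cdot\frac{16}7+O(\lambda)\le\frac54.$$
Together with (4.6), this gives the eigenvalue bounds.

*The slopes.* Let $\Theta_t=\max\{|\theta_t|-\eta,\ |\theta_{t-1}|-\eta,\ 0\}$. By (4.9), an affected pair increases $\Theta$ by at most $2\eta$. For an unaffected pair, (4.8) and $|u|\le\eta/2$ give
$$|\theta_{t+1}|-\eta\le(1-\lambda/2)\Theta_t.$$
So one unaffected pair does not increase $\Theta$, and two in succession multiply it by at most $1-\lambda/2$.

At most five of the pairs formed during an epoch are affected. For large $N$, the epoch thus contains at least $T/3$ disjoint couples of successive unaffected pairs, and $(1-\lambda/2)^{T/3}\le\frac12$. An epoch that starts with the value $\Theta$ never exceeds $\Theta+10\eta$, and it ends with at most $\Theta/2+10\eta$. Since $\Theta_0=0$, we get $\Theta_{t+1}\le30\eta$. Hence $|\theta_{t+1}|\le31\eta<1/20$. $\square$

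We next compute the mean motion of the iterates. Define $J(\theta,\zeta)=(1+\theta^2)\zeta/(1+\theta\zeta)$ and

$$\Phi(x,u)=x\,(1,u)+\frac12\sum_{\zeta=\pm\eta}\mathbb E\int_u^{u+rJ(u,\zeta)}\frac{\big(\zeta,\ 1+2\zeta(\theta+u)\big)}{1+\theta^2}\,d\theta.\tag{4.11}$$

**Lemma 4.4.** *Suppose the iterates have stayed in $\mathcal B$, and a round starts with steplength $\alpha$ at a point $w$ with $|\nu w_1-x_0|\le3R/4$ and $|w_2|\le3R/4$. Given the past, the expected displacement over the round is*
$$-m\alpha\big(\Phi(\nu w_1,w_2)+\mathcal E\big),\qquad\|\mathcal E\|\le C\Big(\delta+\frac{\log^2\nu}{\nu}\Big)+o(1).$$
*The constant $C$ is absolute, and the term $o(1)$ is uniform over all such histories.*

**Proof.** For large $N$ the whole round stays in $\mathcal B$, so Lemma 4.3 applies. The quantities $w_1$ and $u$ change by $O(1/N)$ during the round, and we fix them at their initial values.

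*Step 1: the limit $N\to\infty$.* Measure time $\tau\in[0,\nu]$ in epochs. In each unit interval, place the two outliers at independent uniform times, and give each an independent copy of $r$. Let $\theta(\tau)$ jump by $rJ(\theta,\zeta)$ at an outlier, and otherwise solve

$$\dot\theta=-\nu(1+\theta^2)(\theta-u).\tag{4.12}$$

Between jumps, $|\theta-u|$ decays at rate at least $\nu$. While $|\theta|\le1/10$, the jumps are at most $2\eta$ in size. It follows that $|\theta(0)|\le1/20$ implies $|\theta(\tau)|\le1/10$ throughout.

Let $\Gamma(\theta,\zeta)=(1+\theta\zeta,\ \theta+\zeta+2\theta^2\zeta)$, and set

$$U=(1+w_1)\int_0^\nu(1,\theta(\tau))\,d\tau-\frac12\sum_{\text{outliers }i}\Gamma\big(\theta(\tau_i-),\zeta_i\big).\tag{4.13}$$

We claim that the expected displacement is $-m\alpha(\mathbb EU+o(1))$.

Put $\psi_t=(\theta_t+q\theta_{t-1})/(1+q)$. At an unaffected pair, (4.10) gives $d_{t+1}=-qd_t+O(\lambda)$ and $\psi_{t+1}-\psi_t=O(\lambda)$. After $O(\log N)$ consecutive unaffected pairs, the last $M+1$ differences are $O(\lambda)$. From then until the next outlier, $\theta_t=\psi_t+O(\lambda)$ and $c_t=1+\psi_t^2+O(\lambda)$, and (4.10) becomes
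$$\psi_{t+1}=\psi_t-\frac\nu T(1+\psi_t^2)(\psi_t-u)+O(T^{-2}).$$
This is Euler's method for (4.12), with step $1/T$.

Suppose an outlier now arrives. By (4.9), its step has slope $\psi+J(\psi,\zeta)+O(\lambda)$. If it is not in the last batch of its block, it dominates two consecutive pairs, and $\psi$ jumps by $J+O(\lambda)$. If it is in the last batch, it enters only one pair, and $\psi$ jumps by $J/(1+q)+O(\lambda)$. This accounts for the law of $r$.

The positions of the two outliers in a permutation can be coupled with independent uniform positions, with failure probability $1/N$. For a uniform position, the block and the place within the block are independent. We may therefore couple the round with the limiting process so that the following holds with probability $1-o(1)$. The outlier times agree to within $1/T$, the values of $r$ agree, and the outliers are at least $\sqrt T$ blocks from one another and from the start of the round.

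Take for $\theta(0)$ the value of $\psi$ after the first block of the round, since earlier outliers affect no later pair. On the event just described, convergence of Euler's method shows that the slopes agree with $\theta(\tau)$ up to $o(1)$, except in $O(\log N)$ blocks after the start and after each outlier. Summing (4.8) and (4.9) gives the displacement $-m\alpha(U+o(1))$. Off this event, both $U$ and the displacement divided by $m\alpha$ are $O(1)$. This proves the claim.

*Step 2: evaluation for large $\nu$.* In this step the implied constants are absolute, and the estimates hold however $\theta(0)$ is chosen. Let $\varphi$ be one of the functions $\theta\mapsto(1,\theta)$ or $\Gamma(\cdot,\zeta_\pm)$, and define
$$I_\zeta[\varphi]=\mathbb E\int_u^{u+rJ(u,\zeta)}\frac{\varphi(\theta)-\varphi(u)}{(\theta-u)(1+\theta^2)}\,d\theta.$$
Put $h=3\log\nu/\nu$, and consider a time $\tau$ at least $2h$ after the start of its epoch. There are three cases.

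- Both outliers fall in $[\tau-2h,\tau)$. This has probability $4h^2$.
- Neither falls in $[\tau-h,\tau)$. Then $\theta(\tau-)=u+O(\nu^{-3})$.
- Exactly one falls in $[\tau-2h,\tau)$, at a time $\tau-s$ with $s\le h$. Then $\theta(\tau-)$ is within $O(\nu^{-3})$ of the solution of (4.12) at time $s$, started at $u+rJ(u,\zeta)$. Here we use that the flow is nonexpansive on $|\theta|\le1/10$.

Integrating over $s$ and changing variables by (4.12), we obtain
$$\mathbb E\varphi(\theta(\tau-))=\varphi(u)+\frac1\nu\big(I_{\zeta_+}[\varphi]+I_{\zeta_-}[\varphi]\big)+O(h^2).$$
If we condition on one outlier arriving at time $\tau$, the same formula holds *with only the term of the other outlier*. This is the point at which reshuffling differs from independent sampling.

In the first $2h$ units of any epoch but the first, $\mathbb E|\theta(\tau-)-u|=O(h)$, with or without this conditioning. These intervals contribute an error $O(h^2)$ per epoch. The corresponding interval in the first epoch contributes $O(h)$. Hence
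$$\begin{aligned}
\mathbb EU={}&\nu\Big[(1+w_1)(1,u)-\tfrac12\Gamma(u,\zeta_+)-\tfrac12\Gamma(u,\zeta_-)\Big]\\
&+\sum_\pm I_{\zeta_\pm}\Big[(1+w_1)(1,\cdot)-\tfrac12\Gamma(\cdot,\zeta_\mp)\Big]+O\Big(\frac{\log^2\nu}{\nu}\Big).
\end{aligned}$$

The first line equals $\nu w_1(1,u)-\delta(u,1+2u^2)$. In the second line, replacing $w_1$ by $0$ and $\zeta_\pm$ by $\pm\eta$ costs $O(1/\nu)$. Furthermore,
$$(1,\theta)-\tfrac12\Gamma(\theta,-\zeta)=\tfrac12\Gamma(\theta,\zeta),\qquad\frac{\Gamma(\theta,\zeta)-\Gamma(u,\zeta)}{\theta-u}=\big(\zeta,\ 1+2\zeta(\theta+u)\big).$$
Thus $\mathbb EU=\Phi(\nu w_1,u)+O(\delta+\log^2\nu/\nu)$. Finally, $u=w_2+O(1/\nu)$. $\square$

**Proof of Theorem 4.2.** The substitution $(u,\theta,\zeta)\mapsto-(u,\theta,\zeta)$ in (4.11) shows that $\Phi_1$ is even in $u$ and $\Phi_2$ is odd. Also $\Phi_1(x,0)=x-x_0$. So $\Phi$ vanishes at $(x_0,0)$, its Jacobian there is diagonal, and $\partial_x\Phi_1=1$.

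Using $J(0,\zeta)=\zeta$, $\partial_\theta J(0,\zeta)=-\zeta^2$ and $\frac12\le r\le1$, we find
$$\begin{aligned}
\partial_u\Phi_2(x_0,0)&=x_0+\mathbb E\Big[\frac{(1+2r\eta^2)(1-r\eta^2)}{1+r^2\eta^2}-1+2\eta\arctan(r\eta)\Big]\\
&=\mathbb E\Big[\eta\arctan(r\eta)+\frac{r(1-r)\eta^2-2r^2\eta^4}{1+r^2\eta^2}\Big]\ \ge\ \frac{\eta^2}{3}.
\end{aligned}$$

Write $z=(\nu w_1-x_0,\ w_2)$. Near $(x_0,0)$, the second derivatives of $\Phi$ are bounded independently of $L$. We can therefore fix an absolute $R$ such that, on $\mathcal B$ and for $i=1,2$,
$$|z_i|\ge R/3\quad\Longrightarrow\quad\operatorname{sign}(z_i)\,\Phi_i(\nu w_1,w_2)\ge\eta^2R/10.$$

Next fix $\delta$ and $\nu$ so that $C(\delta+\log^2\nu/\nu)\le\eta^2R/20$, and take $N$ large. By Lemma 4.4, whenever a round starts with $\|z\|_\infty\le3R/4$ and $|z_i|\ge R/3$, the expected change of $z_i$ points toward zero. We may also assume that $z$ moves by at most $\nu/N\le R/12$ during a round.

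Start at any point with $\|z\|_\infty<R/3$. Observe $z$ at the beginnings of the rounds, and stop if $\|z\|_\infty>3R/4$. Split each increment into its conditional mean and a martingale difference. The variances of the martingale differences sum to at most $C'\sum_k(\alpha^k)^2$, with $C'$ independent of $k_0$. This tends to zero as $k_0\to\infty$. By Doob's inequality, with probability tending to one, the martingale stays within $R/12$ of zero forever.

On this event, consider a maximal sequence of consecutive rounds that start with $z_i\ge R/3$. The first starts with $z_i\le5R/12$. The conditional means are nonpositive, and the martingale contributes at most $R/6$. So each of these rounds ends with $z_i\le7R/12$. The same argument applies to $-z_i$. Hence the process is never stopped, all iterates lie in $\mathcal B$, and Lemma 4.3 gives the eigenvalue bounds in (4.4).

It remains to evaluate the objective. By (4.5),
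$$\nabla F(w)=\Big(w_1,\ \lambda w_2-\Big(1-\frac2N\Big)\frac\delta\nu\Big).$$
For large $N$, the second component has magnitude at least $\delta/(2\nu)$ on $\mathcal B$. The gradient variance $\sigma^2$ is at most $\frac1N\sum_i\|\xi_i\|^2\le N$. Therefore, on $\mathcal B$,
$$F(w)-F^*=\tfrac12\nabla F(w)^TA^{-1}\nabla F(w)\ge\frac{\delta^2}{8\nu^2\lambda}\ge\frac{\delta^2}{8\nu^2}\cdot\frac{\sigma^2}{\lambda N}.$$
We take $c_*=\delta^2/(8\nu^2)$. Since $\Lambda=1$, we also have $\Lambda/\lambda\le T=N/(bL)$. $\square$

To compare this with the upper bound, safeguard Algorithm 1 by using $I$ whenever $H^k$ has an eigenvalue outside $[\frac12,2]$. Theorem 3.2 then bounds the limiting expected error by $3\sigma^2/(\lambda(N-1))$. On the event (4.4) the safeguard is never activated, so for large $k_0$ the expected error remains at least $c_*\sigma^2/(2\lambda N)$. The dependence of (3.4) on $\sigma$, $\lambda$ and $N$ is thus attained by the SQN matrices themselves.

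## 5 Related Work

The analyses of stochastic limited memory methods in [2, 4, 12, 18], and of their variance-reduced versions in [7, 13], combine eigenvalue bounds with conditionally unbiased gradient estimates. They do not cover reshuffling, and Section 4 shows that the unbiasedness hypothesis of [4] cannot be replaced by it. The incremental quasi-Newton method of [11] converges locally with a cyclic order, but it stores information for every component function. We are not aware of an earlier nonconvergence result, or error floor, for SQN under reshuffling.

The benefit of reshuffling for SGD is established in [1, 8, 10]. See [5] for lower bounds and [9] for recent results in the smooth convex case. Ying et al. [19] point out that reshuffled gradients are conditionally biased, and that this does not harm SGD. Our proofs in Section 3 follow the epoch-by-epoch approach of this literature, in particular [10].

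The closest negative results concern adaptive gradient methods. Reddi et al. [16] show that Adam can fail on convex problems. For reshuffled RMSprop and Adam, [17, 20] prove convergence to a neighborhood of the stationary points. In those methods the scaling depends on the current gradient, which produces a bias even with independent batches; see also [14]. The SQN matrix is fixed before the batch is drawn, and the method converges under independent sampling. Its failure is caused by the sampling scheme, and the size of the floor in Theorem 4.2 comes from the feedback between matrices and displacements.

The step (2.3) is a form of dual averaging [15], restarted at every epoch. Applying the current matrix to a sum of past gradients also appears in the primal-dual version of AdaGrad [6]. The martingale argument that ends the proof of Theorem 4.2 is a standard lock-in argument from stochastic approximation [3].

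## 6 Final Remarks

We have shown that the SQN method, with the sampling scheme used in its original experiments, need not converge to the minimizer of a strongly convex quadratic. Exact Hessian-vector products and well-conditioned matrices do not prevent this. Sampling with replacement restores convergence. Algorithm 2 also restores it, and it keeps both the frequent matrix updates and the faster asymptotic rate of reshuffling.

These results concern limiting accuracy and do not contradict the experiments in [4], which measure progress over a limited number of epochs. We have not run numerical tests. Theorem 4.2 is a worst-case statement: its constant $c_*$ is very small, and it uses small initial steps and starting points in the trap. Theorem 4.1 allows any starting point and the original steplengths, but gives a smaller error. We have not determined the size of the floor when the condition number is fixed and $N$ grows, nor the best dependence of (3.4) on $\mu_2/\mu_1$.

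## References

[1] K. Ahn, C. Yun and S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. *NeurIPS*, 2020.

[2] A. S. Berahas, J. Nocedal and M. Takáč. A multi-batch L-BFGS method for machine learning. *NeurIPS*, 2016.

[3] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[4] R. H. Byrd, S. L. Hansen, J. Nocedal and Y. Singer. A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.* 26, 2016. arXiv:1401.7020.

[5] J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.

[6] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* 12, 2011.

[7] R. M. Gower, D. Goldfarb and P. Richtárik. Stochastic block BFGS: squeezing more curvature out of data. *ICML*, 2016.

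[8] M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. Why random reshuffling beats stochastic gradient descent. *Math. Program.* 186, 2021.

[9] Z. Liu. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406, 2026.

[10] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

[11] A. Mokhtari, M. Eisen and A. Ribeiro. IQN: an incremental quasi-Newton method with local superlinear convergence rate. *SIAM J. Optim.* 28, 2018.

[12] A. Mokhtari and A. Ribeiro. Global convergence of online limited memory BFGS. *J. Mach. Learn. Res.* 16, 2015.

[13] P. Moritz, R. Nishihara and M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. *AISTATS*, 2016.

[14] N. Nayak et al. Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756, 2026.

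[15] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.

[16] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[17] N. Shi, D. Li, M. Hong and R. Sun. RMSprop converges with proper hyper-parameter. *ICLR*, 2021.

[18] X. Wang, S. Ma, D. Goldfarb and W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM J. Optim.* 27, 2017.

[19] B. Ying, K. Yuan, S. Vlaski and A. H. Sayed. Stochastic learning under random reshuffling with constant step-sizes. arXiv:1803.07964, 2018.

[20] Y. Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.
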